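# On the Worst-Case Minimal Penalty for Tuning SVR by Its Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

The degrees of freedom of Support Vector Regression (SVR) equal the number $m$ of marginal support vectors. The resulting $C_p$ statistic is unbiased under Gaussian noise. It is shown that minimizing it over a continuum of parameters can nevertheless fail, for specially constructed kernels that depend on the sample size $\ell$. Let the data be pure Gaussian noise, half with variance $\sigma^2$ and half with a smaller variance $\sigma_0^2$. Then $C_p$ tuning can be inconsistent, although the variances are known. The same holds for any multiple of the $C_p$ penalty, and for the penalty $\kappa\sigma^2m\log(e\ell/m)$ when $\kappa<2(1-\sigma_0^2/\sigma^2)$. Conversely, let the noise be Gaussian with variances at most $\sigma^2$, and let $C$ range over a compact interval. Then every $\kappa>2$, with an added term linear in $m$, gives an oracle inequality with logarithmic terms for all kernels. The worst-case critical constant is therefore 2, as in best subset selection. Finally, for Gaussian noise of constant variance, the loss of $C_p$ tuning is shown to exceed that of the best parameters by an arbitrarily large factor on suitable kernels and signals.

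**Keywords:** support vector regression, degrees of freedom, $C_p$ statistic, minimal penalty, regularization path

## 1. Introduction

Dinuzzo et al. (2007) and Gunter and Zhu (2007) showed that the trace of the sensitivity matrix of SVR is the number $m$ of data lying on the boundary of the ε-tube. The former derived a $C_p$ statistic from this fact, and the latter a GCV score. Under Gaussian noise, $C_p$ is unbiased for the in-sample prediction error at each fixed pair $(C,\varepsilon)$, whatever the kernel, the regression function and the noise variances. Dinuzzo et al. proposed to minimize it, and found in simulations that the result is close to the best possible tuning. The question studied here is whether this finding can be made into a theorem as general as unbiasedness.

For squared loss and homoskedastic Gaussian noise, the answer is positive: $C_p$ tunes ridge-type smoothers over their whole path (Li, 1986; Kneip, 1994). Soft thresholding was treated by Donoho and Johnstone (1995). The optimism added by tuning was studied by Tibshirani and Rosset (2019) and Cauchois et al. (2021). Bellec and Zhang (2021) gave oracle inequalities for finite families of Lipschitz estimators, and showed that their vanishing remainder has the right dependence on the sample size. Barnhard (2026) treats parametric families under smoothness conditions. These results do not cover the path of SVR with an arbitrary kernel.

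Two lines of work suggest caution. Regularization paths can have exponentially many pieces for specially chosen data (Gärtner et al., 2012; Mairal and Yu, 2012). Moreover, selection among all subsets of $\ell$ variables requires a penalty of about $2\sigma^2m\log(\ell/m)$ for $m\ll\ell$ variables (Birgé and Massart, 2007; see also Arlot, 2019). A long path need not cause overfitting, however. It must survive the noise, and its fits must reproduce more of the noise than they are charged for.

The present paper constructs such a path and determines its worst-case cost.

- Theorem 1 shows that tuning $C$ alone can be inconsistent on pure noise, for every penalty of order $m$ and for some of order $m\log(e\ell/m)$. It covers Gaussian noise with two different variances, however close. It also covers symmetric i.i.d. noise with a positive density and sufficiently light tails.
- Theorem 2 shows that, under Gaussian noise and with $C$ in a compact interval, the subset selection penalty suffices for every kernel. Its leading constant matches Theorem 1 as $\sigma_0/\sigma\to0$.
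- Theorem 3 treats i.i.d. Gaussian noise. Even there, $C_p$ tuning satisfies no constant-factor oracle inequality that is uniform over kernels.

The counterexamples use ill-conditioned kernels and a continuous search. They make no claim about spline or Gaussian kernels, or about coarse grids.

Section 2 fixes the notation, and Section 3 builds the kernels. The minimal penalty is studied in Section 4 and the homoskedastic Gaussian case in Section 5. Section 6 lists what remains open. Two routine probabilistic facts are proved in Appendix A.

## 2. Preliminaries

The data are $y=y^0+v\in\mathbb R^\ell$, where $y^0$ is deterministic and the errors $v_i$ are independent, with zero mean and variances $\sigma_i^2$. For $C>0$ and $\varepsilon\ge0$, SVR minimizes

$$C\sum_{i=1}^\ell\big(|y_i-f(x_i)|-\varepsilon\big)_++\tfrac12\|f\|_{\mathcal H}^2$$

over a reproducing kernel Hilbert space. The kernel matrix $K$ is assumed positive definite. Every positive definite matrix occurs: take the linear kernel, with the rows of a Cholesky factor as inputs.

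The fitted values are $\hat y=Ka$. Writing $r=y-Ka$, the vector $a$ is the unique solution of the optimality conditions

$$
\begin{cases}
a_i=0,&|r_i|<\varepsilon,\\
|a_i|\le C\ \text{ and }\ a_ir_i\ge0,&|r_i|=\varepsilon,\\
a_i=C\,\mathrm{sign}(r_i),&|r_i|>\varepsilon.
\end{cases}\tag{1}
$$

Since $a_ir_i\ge0$ in every case, each coefficient is controlled by its pseudoresidual (compare Dinuzzo et al., 2007, Corollary 1):

$$K_{ii}|a_i|\le\Big|y_i-\sum_{j\ne i}K_{ij}a_j\Big|.\tag{2}$$

Let $I_M=\{i:|r_i|=\varepsilon\}$ be the marginal set and $m=\#I_M$. The $C_p$ statistic is defined by

$$\ell\,C_p=\|y-\hat y\|^2+2\sum_{i\in I_M}\sigma_i^2.$$

For a reference variance $\sigma^2$, we also consider

$$J_{\kappa,\kappa'}=\|y-\hat y\|^2+\sigma^2\big(\kappa\,\psi(m)+\kappa'm\big),\qquad\psi(m)=m\log\frac{e\ell}{m},\quad\psi(0)=0.$$

On $[0,\ell]$, the function $\psi$ is increasing and $\psi(m)\ge m$.

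These criteria are discontinuous, so their infima need not be attained. A pair $(C,\varepsilon)$ in a search region is said to be *selected* if its criterion is within $\sigma^2$ of the infimum over the region. The *loss* of a fit is $\|\hat y-y^0\|^2$.

## 3. Construction of the Kernels

The aim is to make the single number $C$ decide, separately for many data, whether or not they are marginal.

Partition the indices into *passive* indices $P$, *switches* $S$ and *targets* $T$, in this order. Label the switches $1,\dots,N$. Fix a set of *drivers* $D\subset P$ and a matrix $U\in\mathbb R^{T\times S}$. For $\Lambda\ge2$, define the linear map $w=Lb$ by

$$
\begin{aligned}
&w_i=b_i/\Lambda\quad(i\in P),\qquad\theta_1=\sum_{i\in D}b_i,\\
&w_i=\theta_i+b_i,\qquad\theta_{i+1}=\Lambda(\theta_i+2b_i)\qquad(i=1,\dots,N),\\
&w_T=Uw_S+b_T.
\end{aligned}\tag{3}
$$

The matrix $L$ is lower triangular with positive diagonal. For $0<\tau<1$, let $W$ be diagonal, with $W_i=1$ on $P$ and $W_i=\tau^{-j}$ at the $j$-th index of $S\cup T$. Put

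$$K=L\,\Delta\,L^T,\qquad\Delta=\mathrm{diag}(W_i/L_{ii}).\tag{4}$$

This matrix is positive definite. In the scaled coefficients $b=Wa$, the fit is $\hat y=Ab$, where $A=L(\Delta L^TW^{-1})$.

The $(i,j)$ entry of $\Delta L^TW^{-1}$ is $(W_i/W_j)L_{ji}/L_{ii}$. It equals 1 on the diagonal. Off the diagonal, either $L_{ji}=0$ or $W_i/W_j\le\tau$. Hence

$$A\to L\quad\text{as }\tau\to0,\text{ for fixed }\Lambda.\tag{5}$$

A statement will be said to hold *eventually* if, for every sufficiently large $\Lambda$, it holds for all sufficiently small $\tau$.

**Remark 1** The recursion (3) descends from the Klee–Minty cube (Klee and Minty, 1972) and from the triangular complementarity problems of Murty (1978), which Fathi (1979) made symmetric. Storing many choices in the initial state of an expanding map is also a known device; see Piantadosi (2018). Here the same kernel must work for most realizations of the noise, with control of the squared residuals and of $m$.

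Given $y$ and $\varepsilon>0$, call $\omega\in\mathbb R^S$ *admissible* if each switch satisfies one of

$$\omega_i=0\ \text{ and }\ |y_i|<\varepsilon,\qquad\omega_i=y_i+\varepsilon>0,\qquad\omega_i=y_i-\varepsilon<0.$$

Define $w^*$ to be $0$ on $P$ and $\omega$ on $S$. For $i\in T$, let $w_i^*$ be the point of $[y_i-\varepsilon,y_i+\varepsilon]$ nearest to $(U\omega)_i$. Finally, set

$$M^*=\{i\in S:\omega_i\ne0\}\cup\{i\in T:|y_i-(U\omega)_i|>\varepsilon\},\qquad\nu=\sum_{i\in D,\ |y_i|>\varepsilon}\mathrm{sign}(y_i).$$

**Proposition 1** *Fix $y$, $\varepsilon>0$ and $\delta>0$. Assume that*

*(i) $\omega$ is admissible and $\nu\omega_1>0$,*

*(ii) $|y_i|\ne\varepsilon$ on $P$, and $|y_i-(U\omega)_i|\ne\varepsilon$ on $T$.*

*Then, eventually, there is $C>0$ with $|C-2\omega_1/\nu|\le\delta$ such that the SVR with parameters $(C,\varepsilon)$ has $I_M=M^*$ and $\|\hat y-w^*\|\le\delta$.*

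**Proof.** We first construct a solution with $L$ in place of $A$. Set $\theta_{N+1}=0$ and, for $i=N,\dots,1$,

$$\theta_i=\theta_{i+1}/\Lambda,\quad b_i=0\qquad\text{if }\omega_i=0,$$

$$\theta_i=2\omega_i-\theta_{i+1}/\Lambda,\quad b_i=\omega_i-\theta_i\qquad\text{if }\omega_i\ne0.$$

The recursion in (3) holds, and $w_i=\theta_i+b_i$ equals $\omega_i$ whenever $\omega_i\ne0$. As $\Lambda\to\infty$, we have $\theta_i\to2\omega_i$, $b_i\to-\omega_i$ and $w_i\to\omega_i$.

Put $C=\theta_1/\nu$, which tends to $2\omega_1/\nu>0$. On $P$, let $b_i=C\,\mathrm{sign}(y_i)\mathbf 1\{|y_i|>\varepsilon\}$, so that $\sum_Db_i=\theta_1$. On $T$, let $b_i=\mathrm{sign}(z_i)(|z_i|-\varepsilon)_+$, where $z_i=y_i-(Uw_S)_i$. Then $w=Lb\to w^*$.

For large $\Lambda$, the residual $r=y-w$ has the following properties.

- On $M^*$, $|r_i|=\varepsilon$ and $b_ir_i>0$.
- At passive indices with $|y_i|>\varepsilon$, $|r_i|>\varepsilon$ and $b_i=C\,\mathrm{sign}(r_i)$.
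- Elsewhere, $|r_i|<\varepsilon$ and $b_i=0$.

Fix such a $\Lambda$. Define $b^\tau$ to agree with $b$ outside $M^*$ and to satisfy $(Ab^\tau)_i=w_i$ on $M^*$. The submatrix $L_{M^*M^*}$ is unit triangular. By (5), $b^\tau$ is therefore well defined for small $\tau$ and tends to $b$. The equalities above are preserved by construction, and the strict inequalities by continuity.

The vector $a=W^{-1}b^\tau$ equals $b$ on $P$ and satisfies $|a_i|\le\tau|b_i^\tau|<C$ elsewhere. Thus $a$ solves (1), and $\hat y=Ab^\tau\to w$. ∎

The next result describes all the fits on the parameter surface. It is needed only in Section 5.

**Proposition 2** *Let $T=\emptyset$, and fix $y$ and $0<\delta<1$. Eventually, for all $(C,\varepsilon)$ simultaneously, there are integers $0\le j<j'\le N+1$ such that the switches satisfy:*

*(a) $|\hat y_i|\le\delta$ for $i<j$, and $|y_i-\hat y_i|\le\varepsilon$ for $i>j$;*

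*(b) for $j<i<j'$, either $|\hat y_i|\le\delta$ or $\hat y_i=y_i+\varepsilon\,\mathrm{sign}(\hat y_i)$;*

*(c) every $i>j'$ is marginal.*

*Moreover, $j=0$ whenever $C\ge1/\ell$.*

**Proof.** Let $Y=\|y\|_\infty+1$ and fix $\Lambda\ge24Y/\delta$. If $\varepsilon>Y$, then $\hat y=0$ and we take $j=0$, $j'=N+1$. Assume from now on that $\varepsilon\le Y$.

Let $\tilde L$ have diagonal entries $L_{ii}$ and off-diagonal entries $-|L_{ij}|$. It is triangular, and its inverse is entrywise nonnegative. By (2), the scaled solution $b$ satisfies, componentwise,

$$\tilde L|b|\le Y+\|A-L\|_\infty\|b\|_\infty.$$

For small $\tau$, it follows that $\|b\|_\infty\le H:=2Y\|\tilde L^{-1}\|_\infty$, uniformly in $(C,\varepsilon)$. Let $w$ and $\theta$ be obtained from $b$ through (3). For small $\tau$, we also have $\|\hat y-w\|_\infty\le\delta/2$ uniformly.

Let $j$ be the last switch with $CW_j\le H$, or $j=0$ if there is none. If $C\ge1/\ell$ and $\tau<1/(\ell H)$, then $j=0$. For $i>j$ we have $|a_i|\le H/W_i<C$, so $|r_i|\le\varepsilon$. If $j\ge1$, every index preceding $j$, passive or not, has $|b_i|\le CW_i\le\tau H$. By triangularity, $|w_i|\le\delta/2$ at those indices when $\tau$ is small. This proves (a).

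Let $j'$ be the first switch $i>j$ with $|w_i+b_i|>\delta/2$, or $N+1$ if there is none. For $j<i<j'$ we have $|\hat y_i+b_i|\le\delta$. If $|\hat y_i|>\delta$, then $b_i$ is nonzero and has the sign opposite to $\hat y_i$. Conditions (1) and (a) give $r_i=-\varepsilon\,\mathrm{sign}(\hat y_i)$, which proves (b).

For $i>j$, (a) gives $|w_i|\le3Y$. If $j'<N$, then $|\theta_{j'+1}|=\Lambda|w_{j'}+b_{j'}|\ge12Y$. Since $\theta_{i+1}=\Lambda(2w_i-\theta_i)$, induction gives $|\theta_i|\ge12Y$ for all $i>j'$. Hence $b_i=w_i-\theta_i\ne0$, and (c) follows from (1) and (a). ∎

## 4. The Minimal Penalty

### 4.1 Overfitting Pure Noise

**Theorem 1** *Assume that*

*(i) $y^0=0$,*

*(ii) $\lfloor\ell/2\rfloor$ given errors have law $F_0$, which has a symmetric density, unbounded support, and tails $\Pr(|v_i|>x)=O(e^{-x^2/2\sigma_0^2})$,*

*(iii) the other errors have law $F_1$, which has a density, zero mean, variance $\sigma^2>\sigma_0^2$ and finite moments of all orders,*

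*(iv) $0\le\kappa<2(1-\sigma_0^2/\sigma^2)$, $\kappa'\ge0$ and $0<\gamma<1$.*

*Then there are positive constants $c,\varepsilon_0,C_1,C_2$ and, for every large $\ell$, a deterministic positive definite $K$ such that the following holds with probability at least $1-\gamma$. For some $C\in[C_1,C_2]$,*

$$J_{\kappa,\kappa'}(C,\varepsilon_0)\le\|y\|^2-c\ell.\tag{6}$$

*Moreover, for any criterion lying between $\|y-\hat y\|^2$ and $J_{\kappa,\kappa'}$, and any search region containing $[C_1,C_2]\times\{\varepsilon_0\}$, every selected pair has loss at least $c\ell$.*

**Proof.** Choose $\sigma_1\in(\sigma_0,\sigma)$ and $\bar m\in(1,2)$ with $\bar m\kappa\sigma^2<2(\sigma^2-\sigma_1^2)$. For an integer $n$, to be fixed independently of $\ell$, put

$$\varepsilon=\varepsilon_0=\sigma_1\sqrt{2\log n},\qquad\lambda=\sigma/\sigma_1,\qquad d=\lceil\log^3n\rceil.$$

The construction repeats a block of $n$ switches and $d$ targets. Until $n$ is fixed, limits refer to $n\to\infty$.

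*The codebook.* Let $\zeta\in\mathbb R^d$ have independent entries with law $F_1$. There are deterministic vectors $u_1,\dots,u_n\in\mathbb R^d$ with

$$\|u_j\|\le1+\frac2{\log n},\qquad\|u_j\|_\infty\le\frac2{\log n},\qquad E\max_j\langle u_j,\zeta\rangle\ge(1-o(1))\lambda\varepsilon.\tag{7}$$

This is the random coding argument of Shannon (1959). Draw the $u_j$ independently from $N(0,I/d)$. By Gaussian concentration, the first two conditions hold for all $j$ except with probability at most $(d+1)/n$.

Under the joint law, $\max_j\langle u_j,\zeta\rangle$ is distributed as $\|\zeta\|/\sqrt d$ times an independent maximum of $n$ standard normal variables. After division by $\lambda\varepsilon=\sigma\sqrt{2\log n}$, it tends to 1 in $L^1$. Averaging over the codebooks that satisfy the first two conditions yields one that also satisfies the third.

*One block.* Let the switch data $z_1,\dots,z_n$ have law $F_0$, and let the target data be $\zeta$. Let $j^*$ be the first maximizer of $\langle u_j,\zeta\rangle$. Define

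$$\omega_j=\begin{cases}z_j+\varepsilon\,\mathrm{sign}(z_j),&|z_j|>\varepsilon,\\z_j+\varepsilon,&|z_j|<\varepsilon,\ j=j^*,\\0,&\text{otherwise.}\end{cases}$$

This choice is almost surely admissible. Give switch $j$ the column $\lambda u_j$ of $U$, and put $t=\lambda\sum_j\omega_ju_j$. The contributions of the block to $\|y\|^2-\|y-w^*\|^2$ and to $\#M^*$ are, respectively,

$$G=\|z\|^2-\|z-\omega\|^2+\sum_{i=1}^d\big(\zeta_i^2-\min\{(\zeta_i-t_i)^2,\varepsilon^2\}\big),$$

$$\mu=\#\{j:\omega_j\ne0\}+\#\{i:|\zeta_i-t_i|>\varepsilon\}.$$

Let $\mathcal E=\{\max_j|z_j|<\varepsilon\}$. By (ii),

$$\Pr(\mathcal E^c)\le n\Pr(|z_1|>\varepsilon)=O\big(n^{1-\sigma_1^2/\sigma_0^2}\big).$$

The switches contribute at least $-\varepsilon^2$ to $G$, because those with $|z_j|>\varepsilon$ contribute positively. The targets contribute at least $2\langle t,\zeta\rangle-\|t\|^2$, and also at least $-d\varepsilon^2$.

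On $\mathcal E$ we have $t=\lambda(z_{j^*}+\varepsilon)u_{j^*}$. Symmetry of $F_0$ and independence of $z$ and $\zeta$ give

$$E[\langle t,\zeta\rangle\mathbf 1_{\mathcal E}]=\lambda\varepsilon\Pr(\mathcal E)\,E\max_j\langle u_j,\zeta\rangle\ge(1-o(1))\lambda^2\varepsilon^2,$$

$$E[\|t\|^2\mathbf 1_{\mathcal E}]\le(1+o(1))\lambda^2(\varepsilon^2+Ez_1^2).$$

Since $d\varepsilon^2\Pr(\mathcal E^c)\to0$,

$$EG\ge\big(2(\sigma^2-\sigma_1^2)-o(1)\big)\log n.\tag{8}$$

On $\mathcal E$, (7) also gives $\|t\|_\infty\le4\lambda\varepsilon/\log n\le1$ for large $n$. As $d=O(\varepsilon^6)$ and $F_1$ has all moments,

$$E\mu\le1+n\Pr(|z_1|>\varepsilon)+d\Pr(\mathcal E^c)+d\Pr(|\zeta_1|>\varepsilon-1)=1+o(1).\tag{9}$$

By (8) and (9), we can fix $n$ so that $d\le n$, $E\mu<\bar m$, $\Pr(|z_1|\ge\varepsilon/2)<\gamma/4$ and

$$\xi:=EG-\sigma^2\bar m\big(\kappa\log(2en)+\kappa'\big)>0.$$

*Assembling the blocks.* Take $p$ drivers with law $F_0$. Because $F_0$ has unbounded support, $\nu$ is a sum of $p$ i.i.d. nondegenerate variables. Fix $p$ so that $\Pr(\nu=0)<\gamma/4$.

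Let switch 1 have law $F_0$ and a zero column in $U$. Follow it by

$$k=\big\lfloor(\lfloor\ell/2\rfloor-p-1)/n\big\rfloor$$

disjoint blocks, each acting only on its own targets. Make all remaining indices passive.

If $\nu\ne0$ and $|y_1|<\varepsilon/2$, set $\omega_1=y_1+\varepsilon\,\mathrm{sign}(\nu)$. This is admissible, and

$$C_1:=\varepsilon/p<2\omega_1/\nu<3\varepsilon=:C_2.$$

Assumption (ii) of Proposition 1 holds almost surely. Indeed, the errors have densities and, given $z$, the vector $t$ has at most $n$ possible values.

Now let $\ell\to\infty$, so that $\ell/k\to2n$. By the law of large numbers, with probability tending to one, $\#M^*\le\bar mk$ and hence $\psi(\#M^*)\le\bar mk\log(2en)$. The same law applies to the gains $G$ and to $\|y\|^2$. Put $\beta=1+Ez_1^2/\sigma^2$ and $c_1=\xi/(5n)$. For large $\ell$, there is thus an event of probability greater than $1-\gamma$ on which $|y_1|<\varepsilon/2$, Proposition 1 applies, $\|y\|^2\le\beta\sigma^2\ell$, and

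$$\|y-w^*\|^2+\sigma^2\big(\kappa\psi(\#M^*)+\kappa'\#M^*\big)<\|y\|^2-c_1\ell.$$

For each $y$ in this event, Proposition 1 shows that (6) eventually holds with $c=c_1$. Lemma 1 of Appendix A supplies deterministic $\Lambda$ and $\tau$ for which (6) and the bound on $\|y\|$ hold with probability at least $1-\gamma$.

Any selected fit then satisfies $\|y-\hat y\|^2\le\|y\|^2-c_1\ell+\sigma^2$. For large $\ell$, this gives $2\|y\|\|\hat y\|\ge c_1\ell/2$, and so $\|\hat y\|^2\ge c_1^2\ell/(16\beta\sigma^2)$. Take $c=\min\{c_1,c_1^2/(16\beta\sigma^2)\}$. ∎

**Remark 2** Taking $\kappa=0$ covers $C_p$ and every constant multiple of its penalty. The laws $F_0=N(0,\sigma_0^2)$ and $F_1=N(0,\sigma^2)$ are allowed for any $\sigma_0<\sigma$. In that case $C_p$ is exactly unbiased at every fixed pair, and a large $\varepsilon$ has zero loss, yet the tuned estimator is inconsistent. One may also take $F_0=F_1$. For i.i.d. errors with density proportional to $e^{-x^4}$, for example, every $\kappa<2$ fails.

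**Remark 3** The score $\ell\,GCV=\|y-\hat y\|^2/(1-m/\ell)^2$ fails too. Take $\kappa=0$ and $\kappa'=6\beta$. At the pair in (6), $m\le\ell/6$, so $(1-m/\ell)^{-2}\le1+6m/\ell$ and $\ell\,GCV\le J_{0,6\beta}$. Since $\ell\,GCV\ge\|y-\hat y\|^2$ everywhere, the last paragraph of the proof applies.

### 4.2 A Penalty That Suffices for Every Kernel

There are at most $e^{\psi(m)}$ marginal sets of size $m$. This alone does not give an upper bound, because a fit also depends on which of the $3^{\ell-m}$ possible patterns the other coefficients take. The main step below shows that these patterns cost essentially nothing. It uses a Gaussian change of variables, in the spirit of Ramer (1974), with a separate translation for each pattern.

**Theorem 2** *Assume that*

*(i) the errors are Gaussian, with $0<\sigma_0\le\sigma_i\le\sigma$, and $\ell\ge2$,*

*(ii) the search region $\mathcal R$ lies in $[C_1,C_2]\times[0,\infty)$, where $0<C_1\le C_2<\infty$,*

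*(iii) $\kappa>2$.*

*Then there are $\kappa'$ and $c$, depending only on $\kappa$, such that the following holds for every positive definite $K$ and every $y^0$. With probability at least $1-2/\ell$, every fit $\hat y^{\,\mathrm{sel}}$ selected by $J_{\kappa,\kappa'}$ satisfies*

$$\|\hat y^{\,\mathrm{sel}}-y^0\|^2\le c\inf_{\mathcal R}\big\{\|\hat y-y^0\|^2+\sigma^2\psi(m)\big\}+c\,\sigma^2\,\Xi,\tag{10}$$

*where*

$$\Xi=\log\frac{\ell\sigma}{\sigma_0}+\log\Big(1+\frac{\|y^0\|}{\sigma}\Big)+\log\Big(1+\log\frac{C_2}{C_1}\Big).$$

**Proof.** Rescale so that $\sigma=1$. Put $t=2/\kappa$ and $u=(1+t)/2$, so that $t<u<1$ and $u>1/2$. Write $g=\hat y-y^0$. We show that, with probability at least $1-2/\ell$, all pairs in $[C_1,C_2]\times[0,\infty)$ satisfy

$$2|\langle v,g\rangle|\le u\|g\|^2+\kappa\psi(m)+\kappa'm+c'\,\Xi,\tag{11}$$

where $c'$ depends only on $\kappa$. Since $\|y-\hat y\|^2=\|v\|^2-2\langle v,g\rangle+\|g\|^2$, this gives

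$$(1-u)\|g\|^2-c'\Xi\le J_{\kappa,\kappa'}-\|v\|^2\le(1+u)\|g\|^2+2\kappa\psi(m)+2\kappa'm+c'\Xi,$$

from which (10) follows.

*Localization.* By Markov's inequality, $\|v\|\le\ell$ except with probability $1/\ell$. On that event, (11) is trivial if $\|g\|>4\ell$. Put $R=\|y^0\|+4\ell$. Every $\varepsilon\ge R$ gives $\hat y=0$ and $m=0$, so only $\varepsilon\le R$ need be considered. Let

$$\alpha=\frac{\sigma_0^2}{6\ell^2},\qquad\delta=\frac{(1-t)\alpha}{30\,\ell R}.$$

Cover $[C_1,C_2]\times[0,R]$ by a minimal grid of $n_Q$ cells whose sides, in the coordinates $(\log C,\varepsilon)$, are at most $\delta$.

Fix a cell $Q$, a set $M$ of $m$ indices, signs $\chi\in\{\pm1\}^M$ and a sign $\varsigma=\pm1$. Let $O$ be the complement of $M$, and condition on $v_M$.

For $s\in\{-1,0,1\}^O$, let $\mathcal G_s$ be the set of vectors $g_O$ for which there are $(C,\varepsilon)\in Q$ and $b\in[-1,1]^\ell$ with

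$$g=CKb-y^0,\qquad b_O=s,\qquad v_M-g_M=\varepsilon\chi,\qquad\|g\|\le4\ell.$$

This set does not depend on $v_O$. Discard the patterns $s$ for which it is empty. Since

$$Cb_M=K_{MM}^{-1}(y_M-\varepsilon\chi-CK_{MO}s),$$

the vector $g$ is an affine function of $(C,\varepsilon)$. Thus $\mathcal G_s$ lies in a disc of dimension at most two and radius $4\ell$. It contains a $\delta$-net $h_{s,1},\dots,h_{s,n_0}$, with repetitions allowed, where $n_0=\lfloor(1+8\ell/\delta)^2\rfloor$.

*Approximate monotonicity.* If $h\in\mathcal G_s$ and $h'\in\mathcal G_{s'}$, then

$$\langle s-s',h-h'\rangle\ge-6\ell R\delta.\tag{12}$$

To see this, let $f=CKb$ and $f'=C'Kb'$ be the corresponding fits. Positive definiteness gives $\langle b-b',f-(C/C')f'\rangle\ge0$. We have $|1-C/C'|\le2\delta$, $\|b-b'\|\le2\sqrt\ell$ and $\|f'\|\le R$. Therefore $\langle b-b',f-f'\rangle\ge-4\sqrt\ell R\delta$. On $M$ we have $|f_i-f_i'|\le\delta$, so these coordinates contribute at most $2m\delta$. This proves (12).

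*Disjoint translates.* Let $\varepsilon_Q$ be one value of $\varepsilon$ in $Q$. Define $B_s=\prod_{i\in O}B(s_i)$, where

$$B(1)=[\varepsilon_Q-2\delta,\infty),\qquad B(-1)=-B(1),\qquad B(0)=[-\varepsilon_Q-2\delta,\ \varepsilon_Q+2\delta].$$

For $x\in B_s$ and $x'\in B_{s'}$, every coordinate satisfies $(s_i-s_i')(x_i-x_i')\ge-8\delta$.

Let $\Sigma$ be the covariance matrix of $v_O$, and put $\Gamma=I-\varsigma t\Sigma$. This matrix is diagonal, with entries in $[1-t,2]$. Fix $j\le n_0$ and write $h_s=h_{s,j}$. We claim that the sets

$$Z_s=\Gamma h_s+\alpha s+B_s$$

are pairwise disjoint. Otherwise, for some $s\ne s'$, $x\in B_s$ and $x'\in B_{s'}$,

$$\Gamma(h_s-h_{s'})+\alpha(s-s')+x-x'=0.$$

Taking the inner product with $\Gamma^{-1}(s-s')$ and using (12) gives

$$0\ge-6\ell R\delta+\frac\alpha2-\frac{8\ell\delta}{1-t}\ge\frac\alpha2-\frac{14\alpha}{30}>0,$$

a contradiction.

*Change of variables.* Put $q_s=\varsigma t\Sigma h_s-\alpha s$. Then $v_O-h_s\in B_s$ if and only if $v_O-q_s\in Z_s$. If $\varphi$ is the density of $v_O$ and $\|v\|\le\ell$, then

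$$\log\frac{\varphi(v_O-q_s)}{\varphi(v_O)}=v_O^T\Sigma^{-1}q_s-\tfrac12q_s^T\Sigma^{-1}q_s\ge\varsigma t\langle v_O,h_s\rangle-\tfrac12t^2\|h_s\|^2-1.$$

Here the terms containing $\alpha$ were bounded in absolute value by

$$\alpha\ell^{3/2}/\sigma_0^2+4\alpha\ell^{3/2}+\alpha^2\ell/(2\sigma_0^2)\le1.$$

Integrating and using disjointness, we obtain

$$\sum_sE\Big[e^{\varsigma t\langle v_O,h_s\rangle-t^2\|h_s\|^2/2}\,\mathbf 1\{v_O-h_s\in B_s,\ \|v\|\le\ell\}\ \Big|\ v_M\Big]\le e\sum_s\int_{Z_s}\varphi\le e.\tag{13}$$

*Conclusion.* Let $X$ be the supremum of $2\varsigma\langle v,g\rangle-u\|g\|^2$ over the SVR solutions with $(C,\varepsilon)\in Q$, $I_M=M$, $r_M=\varepsilon\chi$ and $\|g\|\le4\ell$. Set $X=-\infty$ if there are none, or if $\|v\|>\ell$.

For such a solution, $s=a_O/C$ is a pattern and $g_O\in\mathcal G_s$. Choose a net point $h=h_{s,j}$ within $\delta$ of $g_O$. By (1), $v_O-h\in B_s$. Moreover,

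$$2\varsigma\langle v,g\rangle-u\|g\|^2\le\|v_M\|^2/u+2\varsigma\langle v_O,h\rangle-u\|h\|^2+10\ell\delta.$$

Now use $u>t$ and $10\ell\delta\le1$, sum (13) over $j$, and integrate over $v_M$. This gives

$$Ee^{tX/2}\le e^2n_0\,Ee^{t\|v_M\|^2/(2u)}\le e^2n_0(1-t/u)^{-m/2}.$$

For each $m$, there are at most $2^{m+1}n_Qe^{\psi(m)}$ choices of $(Q,M,\chi,\varsigma)$. Apply Markov's inequality and a union bound over these choices and over $m=0,\dots,\ell$. Except with probability $1/\ell$, all of them satisfy

$$\frac t2X\le\psi(m)+m\log\frac2{\sqrt{1-t/u}}+\log\big(2e^2n_0n_Q\,\ell(\ell+1)\big).$$

The last logarithm is at most $\Xi$ times a constant depending on $\kappa$. Since $2/t=\kappa$, this proves (11) with $\kappa'=\kappa\log(2/\sqrt{1-t/u})$. ∎

**Corollary 1** *The constant 2 in Theorem 2 is sharp. For every $0\le\kappa<2$, its conclusion is false for every choice of $\kappa'\ge0$ and $c$.*

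**Proof.** Choose $\sigma_0$ with $\kappa<2(1-\sigma_0^2/\sigma^2)$. Apply Theorem 1 with Gaussian laws, $\gamma=1/2$ and $\mathcal R=[C_1,C_2]\times[0,\infty)$. The selected loss is at least a constant times $\ell$, with probability at least $1/2$. Large $\varepsilon$ gives $\hat y=y^0=0$ and $m=0$, so the right side of (10) is $O(\log\ell)$. ∎

## 5. Gaussian Noise of Constant Variance

Theorem 1 does not apply to i.i.d. Gaussian errors, for which the leading term of (8) vanishes. A different weakness of $C_p$ remains. The marginal fits $y_i-\varepsilon$ and $y_i+\varepsilon$ receive the same score, although their losses can be very different. The switches force the worse of the two.

**Theorem 3** *Assume that the errors are i.i.d. $N(0,\sigma^2)$ and that $\rho>0$ is smaller than a suitable absolute constant. Then, for every large $\ell$, there are a positive definite $K$ and a vector $y^0$ with $\|y^0\|^2\le\rho\sigma^2\ell$ such that the following holds. With probability at least $1-\rho$, every pair selected by $\ell\,C_p$ over $C>0$, $\varepsilon\ge0$ satisfies*

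$$\|\hat y-y^0\|^2\ge\frac1{30}\,\rho\log(1/\rho)\,\sigma^2\ell.$$

**Proof.** Take $\sigma=1$. Let $Z$ be standard normal, with density $\phi$. For $x\ge0$, define

$$c_x(z)=(x^2-z^2+2)\mathbf 1\{|z|>x\},\qquad\pi(x)=Ec_x(Z)=E(|Z|-x)_+^2.$$

The last equality follows by integration by parts. In particular, $\pi(x)>0$, and $\pi(x)\sim4\phi(x)/x^3$ as $x\to\infty$.

For small $\rho$, choose a large $\varepsilon_*$ with $\rho=4\varepsilon_*^2\pi_*$, where $\pi_*=\pi(\varepsilon_*)$. As $\rho\to0$,

$$\rho\sim16\phi(\varepsilon_*)/\varepsilon_*,\qquad\log(1/\rho)\sim\varepsilon_*^2/2,\qquad\Pr(|Z|\ge\varepsilon_*)\sim\rho/8.\tag{14}$$

Put $\varepsilon_+=\sqrt{\varepsilon_*^2+4}$.

The matrix $K$ has two diagonal blocks. The *signal block* has $\lfloor\pi_*\ell\rfloor$ indices, with $y_i^0=2\varepsilon_*$ and kernel matrix $\ell I$. Its fitted values are

$$\hat y_i=\mathrm{sign}(y_i)\min\{(|y_i|-\varepsilon)_+,\ \ell C\}.\tag{15}$$

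On the other block, $y^0=0$ and the kernel is (4), with $T=\emptyset$ and $P=D$. The number of drivers is fixed so that $\Pr(\nu=0)<\rho/4$ at $\varepsilon=\varepsilon_*$. Thus $N/\ell\to1-\pi_*$ and $\|y^0\|^2\le\rho\ell$.

Write

$$\ell\,C_p-\|v\|^2=\sum_iX_i,\qquad X_i=r_i^2+2\cdot\mathbf 1\{i\in I_M\}-v_i^2.$$

Below, statements about fits hold eventually for each fixed $y$. The symbol $o_P(\ell)$ denotes a bound that depends on the data, but not on $C$, $\varepsilon$, $\Lambda$ or $\tau$.

*A pair with a small score.* Suppose that $\nu\ne0$ and $|y_1|<\varepsilon_*$. By (14), this has probability greater than $1-\rho/2$. Apply Proposition 1 at $\varepsilon_*$, with

$$\omega_1=y_1+\varepsilon_*\mathrm{sign}(\nu),\qquad\omega_i=\big(y_i+\varepsilon_*\mathrm{sign}(y_i)\big)\mathbf 1\{|y_i|>\varepsilon_*\}\quad(i\ge2).$$

The second block contributes $\sum_{i=2}^Nc_{\varepsilon_*}(y_i)+O(1)\le\pi_*\ell+o_P(\ell)$.

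The law of $\omega_1/\nu$ does not depend on $\ell$. Hence, outside an event of vanishing probability, the resulting $C$ can be taken to satisfy $\ell C>\|y\|_\infty$. By (15), each signal index then has $X_i\le\varepsilon_*^2+2-v_i^2$. Consequently,

$$\inf_{C,\varepsilon}\sum_iX_i\le\pi_*\ell(\varepsilon_*^2+2)+o_P(\ell).\tag{16}$$

*A lower bound for the second block.* Apply Proposition 2 with $\delta=1/\ell$. A switch with $|\hat y_i|\le\delta$ has $X_i\ge-2\delta|y_i|$. Every switch $i>j$ other than $j'$ satisfies

$$X_i\ge c_{\varepsilon+\delta}(y_i)-2\delta|y_i|.$$

For a marginal switch, this follows from $X_i=\varepsilon^2-y_i^2+2$. For a nonmarginal one, we have $|\hat y_i|\le\delta$ and $|y_i|\le\varepsilon+\delta$, so that $c_{\varepsilon+\delta}(y_i)=0$.

The drivers and the switches $j,j'$ each contribute at least $-\|v\|_\infty^2$. Since $\pi>0$, Lemma 2 of Appendix A gives

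$$\sum_{i\in P\cup S}X_i\ge-o_P(\ell),\tag{17}$$

uniformly in $(C,\varepsilon)$.

*Location of the selected pairs.* If $\varepsilon\ge\varepsilon_+$ or $C\le1/\ell$, then (15) gives $|r_i|\ge\min\{(|y_i|-1)_+,\varepsilon_+\}$ on the signal block. For large $\varepsilon_*$, the square of this lower bound has expectation at least

$$\varepsilon_+^2\Pr(2\varepsilon_*+Z-1\ge\varepsilon_+)\ge\varepsilon_+^2-\tfrac12.$$

Together with (17), this gives

$$\sum_iX_i\ge\pi_*\ell\big(\varepsilon_*^2+\tfrac52\big)-o_P(\ell)$$

for all such pairs. By (16), outside a further event of vanishing probability, every selected pair has $C>1/\ell$ and $\varepsilon<\varepsilon_+$.

*Their loss.* For these pairs, $j=0$ in Proposition 2. Suppose that $i<j'$ and $|y_i|>\varepsilon_++\delta$. By (a), $|\hat y_i|>\delta$ and $\hat y_i$ has the sign of $y_i$. By (b), $|\hat y_i|=|y_i|+\varepsilon\ge|y_i|$. For $i>j'$, (c) gives $\hat y_i^2\ge(|y_i|-\varepsilon)^2$. Lemma 2 therefore yields

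$$\|\hat y-y^0\|^2\ge N\min\big\{E[Z^2\mathbf 1\{|Z|>\varepsilon_+\}],\ \mathrm{Var}|Z|\big\}-o_P(\ell).$$

For small $\rho$, the minimum is the first term. By (14), this term is at least

$$2\varepsilon_+\phi(\varepsilon_+)\ge2e^{-2}\varepsilon_*\phi(\varepsilon_*)\sim\frac{\rho\log(1/\rho)}{4e^2}.$$

Now $4e^2<30$, and $\pi_*\to0$ as $\rho\to0$. For large $\ell$, the asserted bound thus holds eventually for every $y$ in an event of probability greater than $1-\rho$. Lemma 1 fixes $\Lambda$ and $\tau$. ∎

**Remark 4** Since $\|\hat y\|\le C\|K\|\sqrt\ell$, a sufficiently small fixed $C$ has loss at most $2\rho\sigma^2\ell$ for all data. Thus $C_p$ loses a factor of at least $\log(1/\rho)/60$, at a loss per observation that does not vanish with $\ell$. This rules out any oracle inequality that is uniform over kernels and signals and has a constant factor and an $o(\ell)$ remainder.

## 6. Concluding Remarks

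Under Gaussian noise, the marginal support vectors give an unbiased measure of the optimism of SVR at fixed parameters. For general kernels, this property does not extend to a guarantee for tuning. A continuous search over $C$ alone can cost as much as a search over subsets of the data. Over Gaussian noise with variances at most $\sigma^2$, the critical penalty is $2\sigma^2m\log(e\ell/m)$.

Two questions are left open. For a fixed ratio $\sigma_0/\sigma$, the critical constant has only been located between $2(1-\sigma_0^2/\sigma^2)$ and $2$. For i.i.d. Gaussian noise, Theorem 3 gives an unbounded loss ratio, but does not decide whether $C_p$ can be inconsistent when $y^0=0$.

## Appendix A.

**Lemma 1** *Fix $\ell$. Let $\mathcal A_{\Lambda,\tau}$ be events such that every $y$ in an event $\Omega$ eventually belongs to $\mathcal A_{\Lambda,\tau}$. If $\Pr(\Omega)>p_0$, then $\Pr(\mathcal A_{\Lambda,\tau})>p_0$ for some deterministic $\Lambda,\tau$.*

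**Proof.** Along integers $\Lambda$ and $1/\tau$, two applications of Fatou's lemma give

$$\liminf_{\Lambda\to\infty}\ \liminf_{\tau\to0}\ \Pr(\mathcal A_{\Lambda,\tau})\ge\Pr(\Omega).\qquad∎$$

The events in this paper that quantify over $(C,\varepsilon)$ are measurable. Indeed, by (1), those used in the proofs are semialgebraic in $y$.

**Lemma 2** *Let $Z_1,Z_2,\dots$ be independent standard normal variables. Let $\mathcal F$ consist of $|z|$, $z^2$, and the functions $c_x(z)$ and $z^2\mathbf 1\{|z|>x\}$ for $x\ge0$. Then, almost surely,*

$$\frac1N\sup_{f\in\mathcal F}\ \max_{0\le j\le k\le N}\Big|\sum_{j<i\le k}\big(f(Z_i)-Ef(Z_1)\big)\Big|\to0.$$

**Proof.** For one integrable function, the strong law makes all centered partial sums up to $N$ uniformly $o(N)$. The same then holds for their differences.

Next, $c_x(z)=2\cdot\mathbf 1\{|z|>x\}-(z^2-x^2)_+$. Each of the families $\mathbf 1\{|z|>x\}$, $(z^2-x^2)_+$ and $z^2\mathbf 1\{|z|>x\}$ decreases in $x$, and has a finite, continuous expectation that tends to zero. For any $\eta>0$, each family is therefore covered by finitely many brackets whose endpoints differ in expectation by at most $\eta$. Apply the first observation to the endpoints, and let $\eta\to0$. ∎

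## References

S. Arlot. Minimal penalties and the slope heuristics: a survey. *Journal de la Société Française de Statistique*, 160, 2019.

H. Barnhard. Assumption-lean shrinkage and model averaging for spatial parameters. arXiv:2606.12324, 2026.

P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49, 2021.

L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138, 2007.

M. Cauchois, A. Ali, and J. Duchi. A comment and erratum on "Excess optimism: How biased is the apparent error of an estimator tuned by SURE?". arXiv:2112.14353, 2021.

F. Dinuzzo, M. Neve, G. De Nicolao, and U. P. Gianazza. On the representer theorem and equivalent degrees of freedom of SVR. *Journal of Machine Learning Research*, 8:2467–2495, 2007.

D. L. Donoho and I. M. Johnstone. Adapting to unknown smoothness via wavelet shrinkage. *Journal of the American Statistical Association*, 90, 1995.

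Y. Fathi. Computational complexity of LCPs associated with positive definite symmetric matrices. *Mathematical Programming*, 17, 1979.

B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3, 2012.

L. Gunter and J. Zhu. Efficient computation and model selection for the support vector regression. *Neural Computation*, 19:1633–1655, 2007.

V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*. Academic Press, 1972.

A. Kneip. Ordered linear smoothers. *Annals of Statistics*, 22, 1994.

K.-C. Li. Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Annals of Statistics*, 14, 1986.

J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *International Conference on Machine Learning*, 2012.

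K. G. Murty. Computational complexity of complementary pivot methods. *Mathematical Programming Study*, 7, 1978.

S. T. Piantadosi. One parameter is always enough. *AIP Advances*, 8, 2018.

R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 15, 1974.

C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, Part 4, 1959.

R. J. Tibshirani and S. Rosset. Excess optimism: How biased is the apparent error of an estimator tuned by SURE? *Journal of the American Statistical Association*, 114, 2019.
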